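\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\title{Adaptive Stereographic MCMC without Uniform Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bell, {\L}atuszy\'nski and Roberts proved almost sure and $L^2$ convergence rates, and a central limit theorem, for adaptive versions of the Stereographic Random Walk (SRW), Slice Sampler (SSS) and Bouncy Particle Sampler (SBPS). Their proof rests on uniform ergodicity. For a multivariate $t$ target on $\R^d$ it needs $\nu\ge d$ degrees of freedom, or $\nu>d-1/2$ for the SBPS.

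We prove the same conclusions for every $\nu>0$ for the SSS, for $\nu>d/2$ for the SRW, and for $\nu>1$ for the SBPS. For the SSS and SRW, the starting point and the adaptation rule within a compact parameter set are arbitrary, and our general tail conditions contain the earlier one. For the SBPS, we assume that the parameters are rounded to a fine grid and that the initial state has a square-integrable density. The condition for the SRW is necessary for all bounded functions to have finite asymptotic variance. We also remove a divisibility condition on the adaptation times, as those authors conjectured was possible, and prove the continuity of the asymptotic variance that their central limit theorem assumes. The main new ingredient is that the SSS remains geometrically ergodic when the density on the sphere has a pole.
\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) sampler that makes local moves returns slowly from the tails of a heavy-tailed target $\pi$ on $\R^d$. The remedy proposed in \cite{YLR} is to run the sampler on the sphere $\Sd$, where the stereographic projection gathers the tails into a neighbourhood of the North Pole $N$. The projection has a centre and a shape which need tuning. Bell, {\L}atuszy\'nski and Roberts \cite{BLR} tune them during the run, using the Adapting Increasingly Rarely (AIR) scheme of \cite{CLR}. They treat the Stereographic Random Walk (SRW), the Stereographic Slice Sampler (SSS) and the Stereographic Bouncy Particle Sampler (SBPS). Their main result, \cite[Theorem 3.5]{BLR}, gives convergence rates and a central limit theorem (CLT) for averages of bounded functions.

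That theorem is proved through uniform ergodicity, which restricts the tails more severely as the dimension grows. A multivariate $t$-distribution (MtD) must have about $d$ degrees of freedom (DoF) or more. With fewer, the density on the sphere has a pole at $N$. The simulations in \cite[Section 5.2]{BLR} use $2$ DoF in dimension $200$, far outside the theory.

Later limit theorems for these samplers also rely on uniform ergodicity. Mean square error bounds for the AIR SRW and SSS are given in \cite{HR}, and uniform ergodicity of geodesic slice samplers is studied in \cite{HHKR,Has}. Heavier tails have been reached by changing the projection, so that the transformed density is bounded again \cite{GLRY,BM}. For one such sampler, \cite{WARY} proves an AIR CLT for square-integrable functions under a global minorisation condition. Mixing times from warm starts, without adaptation, are bounded in \cite{MFY}. General adaptive theory is available under drift conditions \cite{AF,CLR,HLRR,LV}. To our knowledge, however, no geometric drift condition was known for the SSS when the density on the sphere is unbounded, and the SRW is then not geometrically ergodic \cite{YLR,GLRY}.

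We keep the three samplers and analyse their behaviour at the pole. For a MtD with $\nu$ DoF, the adaptive limit theorems now hold in the following ranges.
\begin{center}
\begin{tabular}{llll}
 & \cite{BLR} & this paper & outside the new range\\ \hline
SSS & $\nu\ge d$ & $\nu>0$ & \\
SRW & $\nu\ge d$ & $\nu>d/2$ & infinite asymptotic variance\\
SBPS ($d\ge2$) & $\nu>d-1/2$ & $\nu>1$ & infinite mean bounce rate
\end{tabular}
\end{center}
The new part of the SBPS range carries two side conditions, stated in Assumption \ref{a-sbps}. To obtain these results:
\begin{itemize}
\item we prove that the SSS is geometrically ergodic, simultaneously in its parameters, for tails of any polynomial order;
\item we prove exponential $L^2$ convergence of the SBPS despite the singularity of its potential;
\item we bound the law of the SRW under arbitrary adaptation;
\item we give a limit theorem for AIR processes, in discrete or continuous time, that applies to all three cases.
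\end{itemize}

Section \ref{s-mcmc} recalls the samplers. Section \ref{s-adapt} states the main result, Theorem \ref{t-main}. Section \ref{s-epoch} states the general limit theorem and the ergodicity estimates, and deduces Theorem \ref{t-main} from them. The remaining proofs are in the appendices.

\section{Stereographic MCMC}\label{s-mcmc}

Throughout, $\pi$ is a positive continuous probability density on $\R^d$, and the upright $\uppi$ is the number. A parameter $\gamma$ consists of a vector $\mu$, a positive definite matrix $\Sigma$ and, where relevant, a step size $h>0$ or a refreshment rate $\lambda>0$. As in \cite{BLR}, it ranges over a compact set $\Gamma$. Constants $c,C>0$, including those implicit in $\asymp$, may change from line to line. They may depend on $\Gamma$ but not on $\gamma\in\Gamma$.

\subsection{The Stereographic Projection}

The projection sends $z\in\Sd\setminus\{N\}$ to $x=\mu+\Sigma^{1/2}z_{1:d}/(1-z_{d+1})$. Let $\pi_\gamma$ be the density, with respect to surface measure $\dif z$, that it maps to $\pi$. We set
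\[
\jb{x}=(1+|x|^2)^{1/2},\quad m(\dif x)=\jb{x}^{-2d}\dif x,\quad q(x)=\pi(x)\jb{x}^{2d},\quad \varrho(z)=\dist(z,N),
\]
where $\dist$ is geodesic distance. Thus $\pi(\dif x)=q(x)m(\dif x)$.

Suppose $z,z'$ project to $x,y$, and write $\tilde x=\Sigma^{-1/2}(x-\mu)$. Then $|z-z'|=2|\tilde x-\tilde y|/(\jb{\tilde x}\jb{\tilde y})$ and $\jb{\tilde x}\asymp\jb x$. Hence
\begin{equation}\label{e-geom}
\dist(z,z')\asymp\frac{|x-y|}{\jb x\jb y},\qquad \varrho(z)\asymp\frac1{\jb x},\qquad \dif z\asymp m(\dif x),\qquad \pi_\gamma(z)\asymp q(x).
\end{equation}

\subsection{Markov Processes on the Sphere}\label{s-proc}

\paragraph{The Stereographic Random Walk.}
The SRW \cite{YLR} adds to $z$ a centred Gaussian tangent vector of covariance $h^2I$, normalises the sum to get $z'$, and accepts with probability $1\wedge(\pi_\gamma(z')/\pi_\gamma(z))$. With $\theta=\dist(z,z')$, the proposal density is
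\[
(2\uppi h^2)^{-d/2}\exp\big(-\tan^2\theta/(2h^2)\big)(\cos\theta)^{-d-1}\,\ind\{\theta<\uppi/2\}.
\]
It is at most $C$ everywhere and at least $c$ for $\theta\le\uppi/3$.

\paragraph{The Stereographic Slice Sampler.}
The SSS is the geodesic shrinkage slice sampler of \cite{HHKR} applied to $\pi_\gamma$, with $\pi_\gamma(N)=0$. It draws a uniform unit tangent vector $v$ and a uniform $U\in(0,1)$. It then runs the shrinkage procedure on the great circle $z(\theta)=z\cos\theta+v\sin\theta$, $\theta\in(-\uppi,\uppi]$.

We use the following description of shrinkage. Let $\xi_1,\xi_2,\dots$ be independent uniform angles. Let $I_j$ be the connected component containing $0$ of the circle with $\xi_1,\dots,\xi_{j-1}$ removed. The next state is $z(\xi_j)$ for the first $j$ such that
\begin{equation}\label{e-shrink}
\xi_j\in I_j\qquad\text{and}\qquad \pi_\gamma(z(\xi_j))>U\pi_\gamma(z).
\end{equation}
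This is \cite[Algorithm 2]{BLR}: the arc $I_j$ is the current bracket, and angles outside it are skipped without altering it. If $\xi_j\in I_j$, the runs started from $0$ and from $\xi_j$ have the same brackets up to step $j$. So the transition density on a given circle and level is symmetric, and the chain is reversible as in \cite{HHKR}, whether or not $\pi_\gamma$ is bounded.

\paragraph{The Stereographic Bouncy Particle Sampler.}
The SBPS \cite{YLR} follows geodesics with unit velocity $v$. At rate $(-v\cdot\nabla\log\pi_\gamma(z))_+$ it bounces, replacing $v$ by its reflection $R(z)v$ in the hyperplane orthogonal to the spherical gradient $\nabla\log\pi_\gamma(z)$. At rate $\lambda$ it redraws $v$ uniformly.

As in \cite{BLR}, we record its state as $Y=(X,\omega)$, where $\omega\in\mathbb S^{d-1}$ is the direction of motion in $\R^d$. Let $\bar\pi_\gamma$ be the law of $Y$ when $z\sim\pi_\gamma$ and $v$ is uniform. The unpreconditioned projection is conformal, so under $\bar\pi_\gamma$ the direction $\omega$ is independent of $X$ and is that of $\Sigma^{1/2}$ times a uniform unit vector. Therefore
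\begin{equation}\label{e-barpi}
\bar\pi_\gamma\asymp\bar\pi:=\pi\otimes\mathrm{Unif}(\mathbb S^{d-1}).
\end{equation}

For the SRW and SSS we put $Y=X$, $\bar\pi_\gamma=\pi$ and $X_t=X_{\lfloor t\rfloor}$. In all cases $P^t_\gamma$ denotes the transition kernel of $Y$.

\section{Adaptive Stereographic Algorithms}\label{s-adapt}

\subsection{The Algorithms}

Fix $\beta>0$ and deterministic lags $t_k\asymp k^\beta$, which are integers in discrete time. Let $T_0=0$ and $T_k=t_1+\dots+t_k$. At time $T_k$ the algorithm selects $\gamma_k\in\Gamma$, using the past and possibly independent randomness. Let $\F_k$ be generated by the path up to $T_k$ and by $\gamma_0,\dots,\gamma_k$. Given $\F_k$, the path on the $k$th \emph{epoch} $[T_k,T_{k+1}]$ is the sampler with parameter $\gamma_k$ started from $Y_{T_k}$. The estimator of $\pi(f)$ is
\[
\widehat f_t=\frac1t\int_0^tf(X_s)\,\dif s .
\]

\subsection{Asymptotic Results}

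For the SRW and SSS, \cite[Assumption 3.3]{BLR} requires $q$ to be bounded. We use a separate condition for each sampler.

\begin{assumption}[SRW]\label{a-srw}
$\pi(q)=\int\pi(x)^2\jb x^{2d}\,\dif x<\infty$.
\end{assumption}

This says that $\pi_\gamma$ is square-integrable on the sphere. For a MtD it means $\nu>d/2$.

\begin{assumption}[SSS]\label{a-sss}
Let $\bar F(r)=\pi(|x|\ge r)+r^{-d}$. For some $\nu>0$ and all $K,r,|x|\ge1$,
\[
\bar F(Kr)\le CK^{-\nu}\bar F(r)\qquad\text{and}\qquad \pi(x)\le C|x|^{-d}\bar F(|x|).
\]
\end{assumption}

The first inequality asks for polynomial decay of some order, and the second excludes tall thin spikes. If $q$ is bounded, then $\bar F(r)\asymp r^{-d}$ and both hold. They also hold if $\pi(x)\le C\jb x^{-d-\nu}$ everywhere, with a matching lower bound on some open cone. This includes every MtD and every finite mixture of them. No smoothness or monotonicity is needed.

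\begin{assumption}[SBPS]\label{a-sbps}
The density $\pi$ is continuously differentiable and, for some $1<\nu<d$,
\begin{equation}\label{e-sbps}
\pi(x)\asymp\jb x^{-d-\nu},\qquad |\nabla\log\pi(x)|\le C/\jb x .
\end{equation}
The law of $Y_0$ has a density in $L^2(\bar\pi)$. Each $\gamma_k$ takes values in a deterministic set $\Gamma_k\subset\Gamma$ with at most $(k+2)^C$ elements.
\end{assumption}

Any adaptation rule meets the last requirement once its output is rounded to a grid of mesh $(k+2)^{-10}$, say. Some restriction is needed to keep the particle away from $N$. For a MtD with $\nu<d$, a particle aimed exactly at $N$ gets there with positive probability, and an unrestricted rule can aim it by placing $\mu_k$ on the line $X_{T_k}+\R\omega_{T_k}$.

\begin{theorem}[Asymptotics of $\widehat f_t$ for Heavy Tails]\label{t-main}
Let $f:\R^d\to\R$ be bounded and measurable. Consider any of the following:
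the AIR SRW under Assumption \ref{a-srw}, or the AIR SSS under Assumption \ref{a-sss}, with any starting point and adaptation rule; or the AIR SBPS under Assumption \ref{a-sbps}.
\begin{enumerate}
\item[(a)] For every $\beta>0$ and $0\le\epsilon<\min\{\frac12,\frac\beta{1+\beta}\}$,
\[
t^\epsilon\big(\widehat f_t-\pi(f)\big)\to0\qquad\text{almost surely and in }L^2 .
\]
\item[(b)] The asymptotic variance $\sigma^2(\gamma)=\lim_{t\to\infty}t\operatorname{Var}(\widehat f_t)$ of the stationary sampler with fixed parameter $\gamma$ exists, is finite, and is continuous on $\Gamma$.
\item[(c)] If $\beta>1$ and $\gamma_k$ converges in probability to a constant $\gamma_\infty$, then
\[
\sqrt t\,\big(\widehat f_t-\pi(f)\big)\to\mathcal N\big(0,\sigma^2(\gamma_\infty)\big)\qquad\text{in distribution.}
\]
\end{enumerate}
\end{theorem}

Parts (a) and (c) are the conclusions of \cite[Theorem 3.5]{BLR}. Besides its stronger tail conditions, that theorem assumes that $\sigma^2$ is continuous and positive at $\gamma_\infty$, and that the lags have a suitable common divisor. By (a), the convergence of $\gamma_k$ required in (c) holds whenever $\gamma_k$ is a continuous function of finitely many running averages of bounded functions, up to a vanishing rounding error. The target of \cite[Section 5.2]{BLR} satisfies our tail conditions for the SSS and the SBPS.

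The next result describes what goes wrong for heavier tails.

\begin{proposition}[Limits of the Tail Conditions]\label{p-sharp}
Fix $\gamma\in\Gamma$.
\begin{enumerate}
\item[(a)] If Assumption \ref{a-srw} fails, the SRW has $\sigma^2(\gamma)=\infty$ for $f=\ind\{|x|>1\}$.
\item[(b)] If the SSS is geometrically ergodic, then $\pi(|x|>r)\le r^{-\nu}$ for some $\nu>0$ and all $r\ge1$.
\item[(c)] If $d\ge2$ and \eqref{e-sbps} holds with $0<\nu\le1$, the bounce rate of the SBPS has infinite mean under $\bar\pi_\gamma$.
\end{enumerate}
\end{proposition}

The non-adaptive SRW with polynomial tails was analysed in \cite[first version, Section 3.1.3]{BMR}, and we do not claim the threshold $d/2$ as new in that setting. Assumption \ref{a-srw} is the analogue of the finite-variance criterion for the independence sampler in \cite{DL}.

\section{Comparing Epochs with Stationary Runs}\label{s-epoch}

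The proof in \cite{BLR} uses regenerations that occur at a rate independent of the current state. Without uniform ergodicity these are not available. We instead compare each epoch with a stationary run of the same length.

\subsection{A General Limit Theorem}

From now on, assume without loss of generality that $\pi(f)=0$ and $|f|\le1$. For a path, write
\[
S_t=\int_0^tf(X_s)\,\dif s,\qquad S_t^*=\sup_{s\le t}|S_s|,\qquad Q_t=(S_t,S_t^*).
\]
Let $\E^\gamma$ denote expectation for the stationary process with fixed parameter $\gamma$. Let $(s_k,s_k^*)$ be the value of $Q_{t_{k+1}}$ on the $k$th epoch, and let $b_k=\E(s_k\mid\F_k)$ be the bias of that epoch. Let $w_k$ be the $2$-Wasserstein distance between the law of $(s_k,s_k^*)$ given $\F_k$ and the stationary law of $Q_{t_{k+1}}$ with parameter $\gamma_k$. Note that $|b_k|\le w_k$. With $\ell_k=\log(k+2)$, our conditions are
\begin{gather}
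\lim_{J\to\infty}\ \sup_{\gamma\in\Gamma}\ \sum_{j\ge J}\bar\pi_\gamma(|P_\gamma^jf|)=0,\tag{C1}\label{C1}\\
\E w_k^2=o(t_{k+1}),\tag{C2}\label{C2}\\
\E|b_k|\le C\ell_k,\qquad \E\Big(\sum_{k<K}|b_k|\Big)^2\le C(T_K+K^2\ell_K^2).\tag{C3}\label{C3}
\end{gather}

\begin{theorem}[AIR Limit Theorem]\label{t-gen}
Consider an AIR process built from Markov processes whose invariant laws $\bar\pi_\gamma$ have $X$-marginal $\pi$. Assume \eqref{C1}--\eqref{C3}. Then:
\begin{itemize}
\item the conclusion of Theorem \ref{t-main}(a) holds;
\item $t^{-1}\E^\gamma S_t^2$ converges uniformly on $\Gamma$ to a bounded function $\sigma^2(\gamma)$;
\item if $\beta>1$ and $\sigma^2(\gamma_k)$ tends in probability to a constant $\sigma_\infty^2$, then $\sqrt t\,\widehat f_t\to\mathcal N(0,\sigma_\infty^2)$ in distribution.
\end{itemize}
\end{theorem}

This already settles the conjecture stated after \cite[Assumption 3.2]{BLR}, that $t_k\asymp k^\beta$ is the only condition needed on the lags. Under the tail conditions of that paper, its Lemmas 4.1--4.3 give $T,\eta>0$ and a probability measure $\chi$ with $P_\gamma^T(y,\cdot)\ge\eta\chi$ for all $y$ and $\gamma$. Any run can then be coupled with a stationary run within a geometric number of blocks of length $T$. So \eqref{C1} holds and $w_k\le C$, which gives \eqref{C2} and \eqref{C3}. In discrete time, the Poisson equation methods of \cite{HLRR,LV} also avoid divisibility conditions.

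For the SRW and SSS we use the following criterion.

\begin{lemma}[Drift Criterion]\label{l-crit}
In discrete time, let $W\ge1$ satisfy $\pi(W)<\infty$, and suppose $\{W(X_n)\}_{n\ge0}$ is uniformly integrable along the adaptive chain. Suppose there are $n_1,M,C_1,\eta>0$ and probability measures $\chi_\gamma$ such that, for all $\gamma$,
\begin{align*}
P_\gamma^{n_1}W(x)&\le W(x)-C_1-1&&\text{if }W(x)>M,\\
P_\gamma^{n_1}W(x)&\le W(x)+C_1\quad\text{and}\quad P_\gamma^{n_1}(x,\cdot)\ge\eta\chi_\gamma&&\text{if }W(x)\le M.
\end{align*}
Then \eqref{C1} and \eqref{C2} hold, and $|b_k|\le C\,(W(X_{T_k})\wedge t_{k+1})$.
\end{lemma}

Theorem \ref{t-gen} and Lemma \ref{l-crit} are proved in Appendix \ref{ap-gen}.

\subsection{Ergodicity of Stereographic Algorithms with a Pole}

The three samplers leave the pole in different ways. The SRW waits at $x$ for a time of order $1+q(x)$ and then makes a move of order one on the sphere.

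\begin{lemma}[SRW Domination]\label{l-srw}
Let $W=1+q$. There are probability measures $\chi_\gamma$ with $P_\gamma^4(x,\cdot)\ge cW(x)^{-1}\chi_\gamma$. Moreover, for any adaptation rule and $j\le n$, the law of $X_n$ given the past at time $j$ is at most
\[
e^{-c(n-j)/W(X_j)}\,\delta_{X_j}(\dif y)+C\,W(y)\,m(\dif y).
\]
\end{lemma}

The SSS does not wait. Its bracket shrinks to the distance from $N$, so it moves on the scale of $|x|$ however large that is.

\begin{theorem}[SSS Simultaneous Geometric Ergodicity]\label{t-sss}
Under Assumption \ref{a-sss}, there are $\delta\in(0,\nu)$ and $\kappa<1$ such that $V(x)=(1\vee|x|)^\delta$ satisfies, for all $\gamma$, $x$ and $n$,
\[
P_\gamma^nV(x)\le C\kappa^nV(x)+C,\qquad \|P_\gamma^n(x,\cdot)-\pi\|_{\mathrm{TV}}\le C\kappa^nV(x).
\]
For each ball there are $\eta>0$ and a probability measure $\chi$ such that $P_\gamma(x,\cdot)\ge\eta\chi$ for all $\gamma$ and all $x$ in the ball.
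\end{theorem}

For the SBPS we work in $L^2$. The existing hypocoercivity theory for bouncy particle samplers \cite{ADNR} assumes a smooth potential with Hessian bounded below. Here $-\log\pi_\gamma$ has a logarithmic singularity.

\begin{theorem}[SBPS Exponential Decay]\label{t-sbps}
Suppose \eqref{e-sbps} holds with $1<\nu<d$. From $\bar\pi_\gamma$-almost every state, the SBPS almost surely never reaches $N$. It leaves $\bar\pi_\gamma$ invariant, and
\[
\|P_\gamma^tg-\bar\pi_\gamma(g)\|_{L^2(\bar\pi_\gamma)}\le Ce^{-ct}\|g\|_{L^2(\bar\pi_\gamma)}\qquad\text{for all }g\in L^2(\bar\pi_\gamma).
\]
\end{theorem}

These three results are proved in Appendices \ref{ap-srw}, \ref{ap-sss} and \ref{ap-sbps}.

\subsection{Proving the Asymptotic Results}

\begin{proof}[Proof of Theorem \ref{t-main}]
By Theorem \ref{t-gen}, it suffices to verify \eqref{C1}--\eqref{C3} and to show that $\sigma^2$ is continuous.

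\emph{The SRW.} Take $W=1+q$. Assumption \ref{a-srw} gives $m(W^2)<\infty$ and $\pi(W)<\infty$. By Lemma \ref{l-srw}, the variables $W(X_n)$ are uniformly integrable, and
\[
P_\gamma^nW\le We^{-cn/W}+C_1\qquad\text{for all }n.
\]
Choose $n_1\ge4$ with $cn_1>2C_1+1$. Since $W(1-e^{-cn_1/W})\to cn_1$ as $W\to\infty$, Lemma \ref{l-crit} applies for large $M$.

It remains to check \eqref{C3}. Put $W_k=W(X_{T_k})$ and $u_k=W_k\wedge t_{k+1}$. Then $|b_k|\le Cu_k$, $\E u_k\le C$ and $\E(u_kW_k)\le Ct_{k+1}$. Using Lemma \ref{l-srw} and $t_{k+1}\le C(T_k-T_{k-1})$, and comparing the sum with an integral,
\[
\sum_{j<k<K}\E(u_k\mid\F_j)\le CK+\sum_{k>j}t_{k+1}e^{-c(T_k-T_j)/W_j}\le C(K+W_j).
\]
Hence $\E(\sum_{k<K}u_k)^2\le C\sum_{j<K}\E[u_j(K+W_j)]\le C(K^2+T_K)$.

\emph{The SSS.} Theorem \ref{t-sss} gives $\E V(X_{T_{k+1}})\le C\kappa^{t_{k+1}}\E V(X_{T_k})+C$. Since $t_k\to\infty$, these expectations are bounded. The same inequality within an epoch gives $\sup_n\E V(X_n)<\infty$. So $W=V^{1/2}$ is uniformly integrable along the chain, and $\pi(W)<\infty$ because $\delta<\nu$. By Jensen's inequality, $P_\gamma^{n_1}W\le W/2+C_1$ for large $n_1$. Lemma \ref{l-crit} applies with $M=4C_1+2$. It also gives $\E b_k^2\le C\,\E V(X_{T_k})\le C$, and hence \eqref{C3}.

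\emph{The SBPS.} Theorem \ref{t-sbps} gives \eqref{C1}. Let $h_k$ be the density of $Y_{T_k}$ with respect to $\bar\pi$. Split it into at most $|\Gamma_k|$ nonnegative parts according to the value of $\gamma_k$. Applying \eqref{e-barpi} and the adjoint form of Theorem \ref{t-sbps} to each part gives, in $L^2(\bar\pi)$,
\[
\|h_{k+1}\|\le C+C|\Gamma_k|e^{-ct_{k+1}}\|h_k\|.
\]
By induction, every $h_k$ exists and the adaptive process never reaches $N$. Since $|\Gamma_k|e^{-ct_{k+1}}\to0$, we also have $\sup_k\|h_k\|<\infty$. The Cauchy--Schwarz inequality now gives, for every fixed $\gamma$ and $0\le\phi\le1$,
\begin{equation}\label{e-forget}
\E\big|P_\gamma^s\phi(Y_{T_k})-\bar\pi_\gamma(\phi)\big|\le Ce^{-cs}.
\end{equation}

Write $t=t_{k+1}$, and consider the process with fixed parameter $\gamma_k$ started from $Y_{T_k}$. Shifting its path by time $s$ changes $Q_t$ by at most $Cs$. Cover the range of $Q_t$ by at most $Ct^2$ disjoint unit squares $A$. Apply \eqref{e-forget} to $\phi(y)=\Pp_y^\gamma(Q_t\in A)$, and sum over $A$ and $\gamma\in\Gamma_k$. This shows that the shifted $Q_t$ can be coupled with a stationary copy so that they lie in the same square, except with a conditional probability whose mean is at most $Ct^2|\Gamma_k|e^{-cs}$. Therefore
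\[
\E w_k^2\le C\big(s^2+1+t^4|\Gamma_k|e^{-cs}\big).
\]
Taking $s$ to be a large multiple of $\ell_k$ gives $\E w_k^2\le C\ell_k^2$. This implies \eqref{C2} and \eqref{C3}.

\emph{Continuity of $\sigma^2$.} Construct the stationary processes for all $\gamma$ from the same $X_0\sim\pi$ and the same random inputs. Tangent vectors are obtained by projecting common Gaussian vectors. The SRW and SSS use common uniform variables and angles. The SBPS bounces are obtained by thinning a common planar Poisson process, and its refreshment times by rescaling a common unit-rate Poisson process.

Fix $\gamma$ and a finite time horizon. Almost surely, the run with parameter $\gamma$ stays away from $N$ and involves finitely many acceptance or thinning tests, none of which is a tie. For the SBPS, the event times are distinct and the gradient is nonzero at each bounce. All tested quantities and all updates are then locally continuous in the parameter and the state. By induction over the tests, $X_s^{\gamma'}\to X_s^\gamma$ almost surely as $\gamma'\to\gamma$.

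It follows that $f(X_s^{\gamma'})\to f(X_s^\gamma)$ in $L^2$ for bounded continuous $f$. Both variables have law $\pi$, so approximation in $L^2(\pi)$ extends this to bounded measurable $f$. Thus $\gamma\mapsto t^{-1}\E^\gamma S_t^2$ is continuous, and so is its uniform limit $\sigma^2$.
\end{proof}

\section{Discussion}

When the density on the sphere is bounded, the SRW and SSS obey the same limit theorems. A pole separates them: the SRW needs a tail index proportional to the dimension, while the SSS needs only a positive one. This supports the recommendation of the SSS that \cite{BLR} makes from simulations. Several questions remain.
\begin{itemize}
\item \emph{Dimension.} Our tail thresholds for the SSS and SBPS do not depend on $d$, but our constants do. We have not estimated them.
\item \emph{The SBPS side conditions.} We do not know whether the rounding in Assumption \ref{a-sbps} can be dropped for natural adaptation rules.
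\item \emph{Unbounded functions.} Part (a) of Theorem \ref{t-main} does not extend to all of $L^2(\pi)$. If the SSS starts at $x=\mu$, every great circle through it meets $N$. For a MtD with $1<\nu\le d$ this gives $\E|X_1|=\infty$, so $L^2$ convergence fails for $f=|x|^{1/2}$.
\item \emph{Thin tail regions.} Assumption \ref{a-sss} excludes heavy tails concentrated near a few lines, as for products of Cauchy densities.
\end{itemize}

\appendix

\section{Proof of Theorem \ref{t-gen} and Lemma \ref{l-crit}}\label{ap-gen}

\subsection{The Stationary Process}

Let $\zeta_i=S_i-S_{i-1}$, $\mathcal H_i=\sigma(Y_s:s\le i)$ and $a_j=\bar\pi_\gamma(|P_\gamma^jf|)$. Since $P_\gamma^s$ contracts $L^1(\bar\pi_\gamma)$, we have $\E^\gamma|\E^\gamma(\zeta_{i+j+1}\mid\mathcal H_i)|\le a_j$. By \eqref{C1}, the covariances of $(\zeta_i)$ are summable uniformly in $\gamma$. This gives the uniform convergence of $t^{-1}\E^\gamma S_t^2$ to a bounded limit.

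Next we use the maximal inequality of Dedecker and Rio \cite[Proposition 1]{DR}, valid for any adapted, centred, square-integrable sequence. For $u\ge0$, $M_n=\max(0,S_1,\dots,S_n)$ and $A=\{M_n>u\}$, it gives
\[
\E^\gamma(M_n-u)_+^2\le4\sum_{i\le n}\E^\gamma(\zeta_i^2\ind_A)+8\sum_{i<n}\E^\gamma\big(|\zeta_i\,\E^\gamma(S_n-S_i\mid\mathcal H_i)|\ind_A\big).
\]
For every $J$, the right side is at most $n[(4+8J)\Pp^\gamma(A)+8\sum_{j\ge J}a_j]$. Taking $u=0$ gives $\E^\gamma M_n^2\le Cn$. Taking $u=L\sqrt n$ then gives $\Pp^\gamma(A)\le C/L^2$. Apply this also to $-f$, and note that non-integer times change $S_t^*$ by at most $1$. Letting $L\to\infty$ and then $J\to\infty$, we get
\begin{equation}\label{e-ui}
\lim_{L\to\infty}\ \sup_{\gamma,\ t\ge1}\ t^{-1}\E^\gamma(S_t^*-L\sqrt t)_+^2=0 .
\end{equation}

\subsection{The Adaptive Process}

With $t=t_{k+1}$, the definition of $w_k$ gives
\[
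\E(s_k^*-L\sqrt t)_+^2\le2\sup_\gamma\E^\gamma(S_t^*-L\sqrt t)_+^2+2\E w_k^2 .
\]
Each $s_k^*$ is bounded, so \eqref{e-ui} and \eqref{C2} show that $(s_k^*)^2/t_{k+1}$ is uniformly integrable. Hence so is $D_k^2/t_{k+1}$, where $D_k=s_k-b_k$ are martingale differences. For $T_K\le t<T_{K+1}$ we have $K\asymp t^{1/(1+\beta)}$ and $T_{K+1}/T_K\to1$ as $t\to\infty$, and
\begin{equation}\label{e-dec}
\Big|t\widehat f_t-\sum_{k<K}D_k\Big|\le\sum_{k<K}|b_k|+s_K^* .
\end{equation}

\emph{Rates.} Let $\alpha=1-\epsilon>\max\{1/2,1/(1+\beta)\}$. By \eqref{e-dec} and \eqref{C3},
\[
\E(t\widehat f_t)^2\le C(t+K^2\ell_K^2)=o(t^{2\alpha}).
\]
Moreover,
\[
\sum_kT_{k+1}^{-2\alpha}\,\E\big[D_k^2+(s_k^*)^2\big]<\infty,\qquad \sum_kT_{k+1}^{-\alpha}\,\E|b_k|<\infty .
\]
So $s_K^*=o(t^\alpha)$ almost surely. By martingale convergence and Kronecker's lemma, both sums in \eqref{e-dec} are also $o(t^\alpha)$ almost surely.

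\emph{The CLT.} If $\beta>1$, the right side of \eqref{e-dec} has mean $O(K\ell_K+t_{K+1}^{1/2})=o(\sqrt t)$. Standard deviation is $1$-Lipschitz in the $2$-Wasserstein distance, so
\[
\big|\E(D_k^2\mid\F_k)^{1/2}-(\E^{\gamma_k}S_{t_{k+1}}^2)^{1/2}\big|\le w_k .
\]
Thus $\E(D_k^2\mid\F_k)/t_{k+1}\to\sigma_\infty^2$ in $L^1$, and so $T_K^{-1}\sum_{k<K}\E(D_k^2\mid\F_k)\to\sigma_\infty^2$ in $L^1$. The Lindeberg condition follows from the uniform integrability of $D_k^2/t_{k+1}$ and from $\max_{k\le K}t_k/T_K\to0$. The martingale CLT \cite[Corollary 3.1]{HH} completes the proof of Theorem \ref{t-gen}. \qed

\subsection{Proof of Lemma \ref{l-crit}}

Run two copies $X,X'$ with parameter $\gamma$ in blocks of $n_1$ steps. If both begin a block in $\{W\le M\}$, couple the blocks so that they end at the same point with probability at least $\eta$. Otherwise run the blocks independently. Let $\tau$ be the first multiple of $n_1$ at which the copies agree, and let them move together afterwards. Before $\tau$, the function
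\[
\big(W(x)+W(x')+(2C_1+1)/\eta\big)\ind\{x\ne x'\}
\]
decreases in mean by at least $1$ in each block. Hence $\E_{x,x'}\tau\le C(W(x)+W(x'))$. If $X'$ is stationary, then $\E_x\tau\le CW(x)$.

The two values of $Q_t$ differ by at most $C(\tau\wedge t)$, which gives the bound on $b_k$. Now let $n$ be a multiple of $n_1$, and let $\varphi_n=W\ind\{W>\sqrt n\}$. By the Markov property at time $n$ and the bound $\Pp_x(\tau>n)\le CW(x)/n$,
\begin{equation}\label{e-tail}
\E_x(\tau-n)_+\le C\,\E_x\big[W(X_n)+W(X_n');\tau>n\big]\le C\Big(\frac{W(x)}{\sqrt n}+P_\gamma^n\varphi_n(x)+\pi(\varphi_n)\Big).
\end{equation}
Since $\sum_{j\ge n}|P_\gamma^jf(x)|\le2\E_x(\tau-n)_+$, integrating \eqref{e-tail} against $\pi$ proves \eqref{C1}.

Finally, $(\tau\wedge t)^2\le2n^2+2t(\tau-n)_+$. When $t_{k+1}\ge n$ we have $\E P_{\gamma_k}^n\varphi_n(X_{T_k})=\E\varphi_n(X_{T_k+n})$. So, with expectations along the adaptive chain,
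\[
\limsup_{k\to\infty}\frac{\E w_k^2}{t_{k+1}}\le C\Big(n^{-1/2}+\sup_j\E\varphi_n(X_j)+\pi(\varphi_n)\Big).
\]
The right side tends to $0$ as $n\to\infty$, which proves \eqref{C2}. \qed

\section{Proof of Lemma \ref{l-srw}}\label{ap-srw}

Divide the meridian from $z$ to the South Pole into four equal parts, with endpoints $z_1,\dots,z_4$. On the caps of radius $\uppi/24$ about these points we have $\varrho\ge5\uppi/24$, so $\pi_\gamma\asymp1$ there. A move from $z$ to the first cap, or from one cap to the next, has length at most $\uppi/3$. The first move therefore has transition density at least $c/W(x)$, and the others at least $c$. This proves the minorisation, with $\chi_\gamma$ the image of the uniform law on the last cap.

It also shows that, whatever the parameter, a proposal from $y$ is accepted with probability at least $c/W(y)$. The event that no proposal is accepted between times $j$ and $n$ gives the first term of the bound. Otherwise, decompose according to the time $i$ of the last acceptance. The law of each proposal is at most $Cm$, so these events contribute at most
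\[
\sum_{i\le n}C\,m(\dif y)\,\big(1-c/W(y)\big)^{n-i}\le CW(y)\,m(\dif y).\tag*{\qed}
\]

\section{Proof of Theorem \ref{t-sss}}\label{ap-sss}

We show that the chain can always move inwards by a fixed factor, and that after an outward move its law is dominated by a multiple of $\pi$. Invariance of $\pi$ then stops it from drifting far outwards.

Let $H(r)=r^d\bar F(r)\ge1$. By Assumption \ref{a-sss}, $q(x)\le CH(|x|)$ for $|x|\ge1$. For the chain with parameter $\gamma$ started at $x$, write $r=|x|$ and $\Lambda=(1\vee|X_1|)/(1\vee r)$.

\subsection{One Step of the Sampler}

\begin{lemma}[One-Step Bounds]\label{l-step}
There is $c_0\in(0,1)$ such that the following hold.
\begin{enumerate}
\item[(i)] For all $x$ and $K\ge1$, $\Pp_x(\Lambda>K)\le C/K$. This part does not use Assumption \ref{a-sss}.
\item[(ii)] If $r\ge1/c_0$ and $0<\eta\le1$, then $P_\gamma(x,\dif y)\le C\eta^{-d}r^dq(x)^{-1}\pi(\dif y)$ on $\{|y|>(1+\eta)r\}$.
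\item[(iii)] If $L\ge1$ and $r\ge L/c_0$, then $\Pp_x(\Lambda\le1/L)\ge c_0\min\{1,\,c_0L^{-d}H(r)/q(x)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
An angle $\theta$ lies in $I_j$ only if one of the two arcs from $0$ to $\theta$ contains none of $\xi_1,\dots,\xi_{j-1}$. Given $v$ and $U$, the accepted angle therefore has density at most
\begin{equation}\label{e-angle}
\frac1{2\uppi}\sum_{j\ge0}\Big[\Big(1-\frac{|\theta|}{2\uppi}\Big)^j+\Big(\frac{|\theta|}{2\uppi}\Big)^j\Big]\le\frac2{|\theta|}
\end{equation}
on the slice, and zero off it.

(i) By \eqref{e-geom}, if $\Lambda>K$ then the new point is within $C\varrho(z)/K$ of $N$. For large $K$, the angles leading there satisfy $|\theta|\ge\varrho(z)/2$ and form a set of measure at most $C\varrho(z)/K$. Now apply \eqref{e-angle}.

(ii) Let $z'$ project to $y$ with $|y|>(1+\eta)r$, and let $\theta=\dist(z,z')$. By \eqref{e-geom}, $c\eta/r\le\theta\le C/r\le\uppi/2$ if $c_0$ is small. The point $z'$ is in the slice with probability at most $Cq(y)/q(x)$. In polar coordinates about $z$, surface measure is proportional to $(\sin\theta)^{d-1}\dif\theta\,\dif v$. So \eqref{e-angle} gives $P_\gamma(x,\dif y)\le C\theta^{-d}q(x)^{-1}q(y)\,m(\dif y)$, as required.

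(iii) Choose $K_1\ge2$ such that $\bar F(K_1s)\le\bar F(s)/4$ for all $s\ge1$. We claim that for each $s\ge1$ there are $\rho\in\{1,s\}$ and a set $E\subset\{\rho\le|y|\le K_1\rho\}$ with
\begin{equation}\label{e-fat}
m(E)\ge c\rho^{-d},\qquad q\ge cH(s)\ \text{ on }E.
\end{equation}
If $H(s)<2$, take $\rho=1$ and let $E$ be the whole shell; this works because $\pi$ is positive and continuous. Otherwise take $\rho=s$. Then $s^{-d}\le\bar F(s)/2$, so the shell has $\pi$-mass at least $\bar F(s)/4=s^{-d}H(s)/4$. Its $m$-mass is at most $Cs^{-d}$. For small $c$, the part $E$ of the shell where $q\ge cH(s)$ thus has $\pi$-mass at least $s^{-d}H(s)/8$. Since $q\le CH(s)$ on the shell, \eqref{e-fat} follows.

Let $E'$ be the preimage of $E$ on the sphere, so that $\varrho\asymp1/\rho$ on $E'$. Suppose $r\ge K_2s$, where $K_2$ is a large constant. Then there are $\theta_0=c/\rho$ and $\theta_1=\uppi\wedge(C/\rho)$, with $c$ and $C$ independent of $K_2$, such that
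\[
\varrho(z)\le\theta_0/2,\qquad \theta_0\le\dist(z,z')\le\theta_1\quad\text{for }z'\in E'.
\]
Let $J$ be the first index with $|\xi_J|\le\theta_1$. Then $\xi_J\in I_J$, and $\xi_J$ is uniform on $[-\theta_1,\theta_1]$. By polar coordinates, $\Pp(z(\xi_J)\in E')\ge c\theta_1^{-d}m(E)\ge c$. Independently, $U\pi_\gamma(z)<\inf_{E'}\pi_\gamma$ with probability at least $\min\{1,cH(s)/q(x)\}$.

When both events occur, \eqref{e-shrink} holds at step $J$, so the procedure stops at some $j\le J$. If $j<J$ then $|\xi_j|>\theta_1$, and if $j=J$ then $|\xi_j|\ge\theta_0$. In either case the new point is at least $\theta_0/2$ from $N$. So $1\vee|X_1|\le C\rho\le K_2s$, provided $K_2$ is large enough. Finally take $s=r/(K_2L)$ and $c_0\le1/K_2$. Since $\bar F$ is decreasing, $H(s)\ge(K_2L)^{-d}H(r)$, and (iii) follows for small $c_0$.
\end{proof}

\subsection{Drift at a Stopping Time}

We use a random-time drift condition, in the spirit of \cite{MT,YM}. By Lemma \ref{l-step}(i), $\E_x\Lambda^{1/2}\le C_0$ for some $C_0\ge1$. Fix $0<\delta\le(\nu\wedge1)/4$ so small that
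\begin{equation}\label{e-delta}
C_0^{2\delta}(1-c_0)^{1-2\delta}\le1-c_0/2 .
\end{equation}
Then $V=(1\vee|x|)^\delta$ satisfies $P_\gamma V\le C_0V$.

\begin{lemma}[Stopped Drift]\label{l-stop}
There are $n_0$, $\kappa_0\in(0,1)$ and $C_2$ such that, for every $\gamma$ and $x$, some stopping time $1\le\tau\le n_0$ satisfies $\E_xV(X_\tau)\le\kappa_0V(x)+C_2$.
\end{lemma}

\begin{proof}
On any fixed ball we may take $\tau=1$. So we may assume that $r$ exceeds a constant, which is chosen last. Fix $L_0$ with $L_0^{-\delta}\le c_0/4$.

\emph{Case 1: $q(x)\le c_0L_0^{-d}H(r)$.} By Lemma \ref{l-step}(iii), $\Pp_x(\Lambda>1/L_0)\le1-c_0$. H\"older's inequality and \eqref{e-delta} give
\[
\E_x\Lambda^\delta\le L_0^{-\delta}+C_0^{2\delta}(1-c_0)^{1-2\delta}\le1-c_0/4,
\]
so $\tau=1$ works.

\emph{Case 2: $q(x)>c_0L_0^{-d}H(r)$.} Lemma \ref{l-step}(iii) and $q(y)\le CH(|y|)$ give $c_1>0$ such that
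\begin{equation}\label{e-in}
P_\gamma\big(y,\{y':|y'|\le|y|/L\}\big)\ge c_1L^{-d}\qquad\text{whenever }L\ge1,\ |y|\ge L/c_0 .
\end{equation}
Let $D=\{\Lambda>1+\eta\}$. By \eqref{e-in} with $L=2$,
\[
\E_x[\Lambda^\delta;D^c]\le(1+\eta)^\delta-c_12^{-d}(1-2^{-\delta})=:1-3\zeta .
\]
Fix $\eta\in(0,1]$ small enough that $\zeta>0$, and set $\tau=1$ on $D^c$.

By Lemma \ref{l-step}(ii) and the lower bound on $q(x)$, the measure $\Pp_x(D,X_1\in\cdot)$ is at most $C\pi/\bar F(r)$. Since $\pi$ is invariant, the same bound holds for $\Pp_x(D,X_n\in\cdot)$, for every $n\ge1$. Assumption \ref{a-sss} and $2\delta<\nu$ now give, uniformly in $n\ge1$ and $K\ge1$,
\begin{equation}\label{e-tight}
\Pp_x(D,|X_n|>Kr)\le CK^{-\nu},\qquad \E_x[V(X_n)^2;D]\le CV(x)^2 .
\end{equation}

Fix $L$ with $L^{-\delta}\le\zeta$. Let $\tau'=\inf\{n\ge1:|X_n|\le r/L\}$ and $\alpha_n=\Pp_x(D,\tau'>n)$. Suppose $r\ge KL^2/c_0$. By \eqref{e-in}, from any $y$ with $r/L<|y|\le Kr$ the chain enters $\{|y'|\le r/L\}$ with probability at least $p_K=c_1(KL)^{-d}$. Hence $\alpha_{n+1}\le\alpha_n-p_K(\alpha_n-CK^{-\nu})$, and so
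\[
\alpha_n\le CK^{-\nu}+(1-p_K)^{n-1}.
\]
By \eqref{e-tight} and the Cauchy--Schwarz inequality, we can choose $K$ and then $n_0$, independently of $x$ and $\gamma$, so that $\E_x[V(X_{n_0});D,\tau'>n_0]\le\zeta V(x)$. Set $\tau=\tau'\wedge n_0$ on $D$. Since $V(X_{\tau'})\le\zeta V(x)$, we obtain $\E_xV(X_\tau)\le(1-\zeta)V(x)$.
\end{proof}

\subsection{Completing the Proof}

Let $\kappa=\kappa_0^{1/n_0}$ and $A=(C_0/\kappa)^{n_0}$. We show by induction that
\[
P_\gamma^nV\le A\kappa^nV+B_n,\qquad B_n=AC_2\sum_{0\le j\le n-n_0}\kappa^j .
\]
For $n<n_0$ this follows from $P_\gamma V\le C_0V$. For $n\ge n_0$, Lemma \ref{l-stop} and the strong Markov property give
\[
P_\gamma^nV(x)=\E_x\big[P_\gamma^{n-\tau}V(X_\tau)\big]\le A\kappa^{n-n_0}\big(\kappa_0V(x)+C_2\big)+B_{n-1}=A\kappa^nV(x)+B_n .
\]
As $B=\sup_nB_n<\infty$, this is the drift bound.

Considering only the first proposal gives $P_\gamma(x,\dif y)\ge c\min\{1,q(y)/q(x)\}\,m(\dif y)$. This implies the minorisation on balls.

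Harris' theorem in the form of \cite{HM} states the following. If a kernel $P$ satisfies $PV\le V/2+B$ and is minorised with constant $\eta$ on $\{V\le M\}$ for some $M>4B$, then $\|P^n(x,\cdot)-\pi\|_{\mathrm{TV}}\le C\kappa_1^nV(x)$, where $C$ and $\kappa_1<1$ depend only on $B$, $M$ and $\eta$. Apply it to $P=P_\gamma^{n_1}$ with $A\kappa^{n_1}\le1/2$, and increase $\kappa$ if necessary. \qed

\section{Proof of Theorem \ref{t-sbps}}\label{ap-sbps}

We use the modified energy method of \cite{DMS}, which was applied to bouncy particle samplers in \cite{ADNR}. To handle the singularity, we build the correction term from the unweighted Laplacian $\Delta$ of the sphere.

We work in the coordinates $(z,v)$ and write $p=\pi_\gamma$ and $a=d-\nu$. Then $d\ge2$ and $0<a<d-1$. The differential of the projection has norm of order $\jb x^2$, so \eqref{e-geom} and \eqref{e-sbps} give
\begin{equation}\label{e-p}
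p\asymp\varrho^{-a},\qquad |\nabla\log p|\le C/\varrho .
\end{equation}
Norms and inner products are those of $L^2(\bar\pi_\gamma)$. Let $\Pi$ denote averaging over $v$, and let $g^\perp=g-\Pi g$.

\subsection{The Process and its Generator}

For small $\eta>0$, choose a positive $C^1$ function $p_\eta\le Cp$ on the whole sphere that equals $p$ on $\{\varrho\ge\eta/2\}$. The SBPS for $p_\eta$ has bounded rates and preserves $p_\eta\,\dif z\,\dif v$ \cite{YLR}. Start it from this finite measure, whose mass tends to $1$ as $\eta\to0$.

A path that visits $\{\varrho\le\eta\}$ by time $t$ spends time at least $\eta$ in $\{\varrho\le2\eta\}$ by time $t+\eta$. Such paths therefore have measure at most
\[
\frac{t+\eta}\eta\int_{\varrho\le2\eta}p_\eta\,\dif z\le C(t+1)\eta^{\nu-1},
\]
which tends to $0$. On all other paths up to time $t$, the path measure agrees with that of the SBPS for $p$ started from $\bar\pi_\gamma$. Letting $\eta\to0$ shows that this process avoids $N$ and is stationary.

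Its paths are right-continuous, so $P_\gamma^t$ is a strongly continuous contraction semigroup on $L^2(\bar\pi_\gamma)$. Let $\Lg$ be its generator. Suppose $\psi$ is bounded and is $C^1$ away from $z=N$. With $\partial$ the derivative along the geodesic flow,
\begin{equation}\label{e-gen}
\Lg\psi=\partial\psi+(-v\cdot\nabla\log p)_+\big(\psi(z,R(z)v)-\psi\big)+\lambda(\Pi\psi-\psi),
\end{equation}
and $\psi$ is in the domain of $\Lg$, whenever the right side is in $L^2$. To see this, apply Dynkin's formula stopped at $\{\varrho\le\eta\}$, and let $\eta\to0$ by dominated convergence.

Splitting the refreshment clock in two gives $\Lg=\Lg'+\frac\lambda2(\Pi-I)$, where $\Lg'$ is the generator for refreshment rate $\lambda/2$. Since $\Lg'$ also generates a contraction semigroup,
\begin{equation}\label{e-diss}
2\langle\Lg^*g,g\rangle\le-\lambda\|g^\perp\|^2\qquad\text{for $g$ in the domain of }\Lg^* .
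\end{equation}

\subsection{Weighted Estimates}

The next lemma is a spherical form of Stein's theorem on singular integrals with power weights \cite{St}. We take $\Delta^{-1}$ to vanish on constants and to return functions with zero surface average.

\begin{lemma}[Weighted Elliptic Bounds]\label{l-ell}
For smooth functions $u$ and smooth vector fields $J$ on $\Sd$,
\begin{gather*}
\int\big(|\nabla^2\Delta^{-1}u|^2+\varrho^{-2}|\nabla\Delta^{-1}u|^2\big)\varrho^a\,\dif z\le C\int u^2\varrho^a\,\dif z,\\
\int|\nabla\Delta^{-1}\dv J|^2\varrho^{-a}\,\dif z\le C\int|J|^2\varrho^{-a}\,\dif z .
\end{gather*}
\end{lemma}

\begin{proof}
The Green function of $\Delta$ is smooth off the diagonal. It is a function of the distance $\theta$, with derivative proportional to $(\sin\theta)^{1-d}\int_\theta^{\uppi}(\sin s)^{d-1}\dif s$. So its first derivatives are $O(\theta^{1-d})$ and its second derivatives are $O(\theta^{-d})$.

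Let $A_j=\{2^{-j-1}\uppi<\varrho\le2^{-j}\uppi\}$ for $j\ge0$. Write $\|\mathcal T\|_{jk}$ for the norm of an operator $\mathcal T$ from $L^2(A_k,\dif z)$ to $L^2(A_j,\dif z)$. We claim that
\[
\|\nabla^2\Delta^{-1}\|_{jk}+\|\nabla\Delta^{-1}\dv\|_{jk}\le C2^{-d|j-k|/2},\qquad
\|\varrho^{-1}\nabla\Delta^{-1}\|_{jk}\le C2^{(j-k)_+-d|j-k|/2}.
\]
For $|j-k|\ge2$ the annuli are at distance at least $c2^{-\min(j,k)}$, and the Hilbert--Schmidt norms give these bounds. Suppose $|j-k|\le1$. The first operator is bounded on $L^2(\dif z)$ by Bochner's formula, and the second is an orthogonal projection. The third is bounded by Schur's test, because $2^j\int_{\theta\le C2^{-j}}\theta^{1-d}\,\dif z\le C$.

The weight $\varrho^{\pm a}$ multiplies these bounds by $C2^{\mp a(j-k)/2}$. Since $0<a<d$ and $d+a>2$, each of the three bounds we need then decays geometrically in $|j-k|$. Young's inequality for sequences finishes the proof.
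\end{proof}

\subsection{The Modified Energy}

Let $L_0^2$ be the subspace of $L^2(\bar\pi_\gamma)$ of functions with mean zero. For $g\in L_0^2$, the function $u=p\,\Pi g$ has surface integral zero, and $\int u^2\varrho^a\,\dif z\asymp\|\Pi g\|^2$. When $u$ is smooth, define
\[
\mathcal Bg=d\;v\cdot\mathsf F,\qquad \mathsf F=p^{-1}\nabla\Delta^{-1}u .
\]
The field $\mathsf F$ is bounded. By \eqref{e-p} and \eqref{e-gen},
\[
|\mathcal Bg|+|\Lg\mathcal Bg|\le Cp^{-1}\big(|\nabla^2\Delta^{-1}u|+\varrho^{-1}|\nabla\Delta^{-1}u|\big).
\]
The average of $v\otimes v$ is $I/d$ on the tangent space. The average of $(v\cdot e)_+^2$ is $1/(2d)$ for any unit tangent vector $e$. Hence
\[
\Pi\Lg\mathcal Bg=\dv\mathsf F+\mathsf F\cdot\nabla\log p=p^{-1}\dv(p\mathsf F)=\Pi g .
\]
Functions $g$ with smooth $u$ are dense in $L_0^2$, and $\Lg$ is closed. By Lemma \ref{l-ell}, $\mathcal B$ extends to a bounded operator on $L_0^2$ with range in the domain of $\Lg$, and
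\begin{equation}\label{e-B}
\|\mathcal Bg\|+\|\Lg\mathcal Bg\|\le C\|\Pi g\|,\qquad \Pi\Lg\mathcal Bg=\Pi g .
\end{equation}

Now let $g\in L_0^2$ be smooth, and put $J=d\,\Pi(vg)=d\,\Pi(vg^\perp)$. Integration by parts on the sphere shows that $\mathcal B^*g$ equals $-\Delta^{-1}\dv J$ up to a constant. This is a smooth function of $z$ alone, so $\Lg\mathcal B^*g=-v\cdot\nabla\Delta^{-1}\dv J$. By Lemma \ref{l-ell} and closedness, $\mathcal B^*$ also maps $L_0^2$ into the domain of $\Lg$, and
\begin{equation}\label{e-Bstar}
\|\Lg\mathcal B^*g\|\le C\|g^\perp\| .
\end{equation}

Let $g\in L_0^2$ be in the domain of $\Lg^*$, and let $g_t=(P_\gamma^t)^*g$. By \eqref{e-B} and \eqref{e-Bstar},
\[
\frac{\dif}{\dif t}\langle g_t,\mathcal Bg_t\rangle=\langle g_t,\Lg\mathcal Bg_t\rangle+\langle g_t,\Lg\mathcal B^*g_t\rangle\ge\|\Pi g_t\|^2-C\|g_t\|\|g_t^\perp\|\ge\tfrac12\|g_t\|^2-C\|g_t^\perp\|^2 .
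\]
Set $\mathcal E_t=\|g_t\|^2-\eta\langle g_t,\mathcal Bg_t\rangle$. For small $\eta>0$, independent of $\gamma$, we have $\mathcal E_t\asymp\|g_t\|^2$, and \eqref{e-diss} gives $\mathcal E_t'\le-\frac\eta2\|g_t\|^2$. So $\|g_t\|\le Ce^{-ct}\|g\|$. The theorem follows by density and duality. \qed

\section{Proof of Proposition \ref{p-sharp}}

(a) Let $\mathsf e$ be the spectral measure of $f-\pi(f)$ for the reversible kernel $P_\gamma$. Then $\sigma^2(\gamma)=\int\frac{1+s}{1-s}\,\mathsf e(\dif s)$. Take $g=(q\wedge M)\ind\{|x|>1\}$. The acceptance probability at $x$ is at most $C/q(x)$, so in $L^2(\pi)$,
\[
\langle g,(I-P_\gamma)g\rangle\le C\pi(g^2/q)\le C\pi(g),\qquad \langle f-\pi(f),g\rangle=\pi(|x|\le1)\,\pi(g).
\]
The Cauchy--Schwarz inequality gives $\int(1-s)^{-1}\mathsf e(\dif s)\ge c\,\pi(g)$. This tends to infinity with $M$.

(b) A reversible geometrically ergodic chain has a spectral gap \cite[Theorem 2.1]{RR}. Test the gap on $\ind\{|x|>r\}$ and use Lemma \ref{l-step}(i). For $r\ge1$ this gives
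\[
\pi(|x|>r)\le C\int_{|x|\le r}P_\gamma(x,\{|y|>r\})\,\pi(\dif x)\le\frac Cr\int_{|x|\le r}(1\vee|x|)\,\pi(\dif x).
\]
Let $G(r)=\int\min\{1\vee|x|,r\}\,\pi(\dif x)$, so that $G(1)=1$ and $G'(r)=\pi(|x|>r)$. The last display reads $rG'\le C(G-rG')$. Hence $G(r)\le r^{C/(1+C)}$, and $\pi(|x|>r)\le G(r)/r\le r^{-1/(1+C)}$.

(c) The mean bounce rate is a positive multiple of $\int|\nabla\pi_\gamma|\,\dif z$, and $\pi_\gamma\asymp\varrho^{\nu-d}$. For a large fixed $K$ and all small $\eta$, the density falls by at least $c\eta^{\nu-d}$ along every meridian across $\{\eta\le\varrho\le K\eta\}$. This annulus therefore contributes at least $c\eta^{\nu-1}\ge c$ to the integral. There are infinitely many disjoint such annuli. \qed

\begin{thebibliography}{99}\small

\bibitem{ADNR} C. Andrieu, A. Durmus, N. N\"usken and J. Roussel (2021). Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.} 31, 2478--2517.

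\bibitem{AF} Y. F. Atchad\'e and G. Fort (2009). Limit theorems for some adaptive MCMC algorithms with subgeometric kernels: Part II. arXiv:0911.0221.

\bibitem{BLR} C. Bell, K. {\L}atuszy\'nski and G. O. Roberts (2024). Adaptive stereographic MCMC. arXiv:2408.11780.

\bibitem{BM} M. Bre\v sar and A. Mijatovi\'c (2026). Diffeomorphic Markov chain Monte Carlo: fast mixing for heavy-tailed distributions. arXiv:2608.04284.

\bibitem{BMR} M. Bre\v sar, A. Mijatovi\'c and G. O. Roberts (2026). Ergodic central limit theorem for subgeometric Markov chains. arXiv:2512.18255 (first version December 2025).

\bibitem{CLR} C. Chimisov, K. {\L}atuszy\'nski and G. O. Roberts (2018). Air Markov chain Monte Carlo. arXiv:1801.09309.

\bibitem{DR} J. Dedecker and E. Rio (2000). On the functional central limit theorem for stationary processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 1--34.

\bibitem{DL} G. Deligiannidis and A. Lee (2018). Which ergodic averages have finite asymptotic variance? \emph{Ann. Appl. Probab.} 28, 2309--2334.

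\bibitem{DMS} J. Dolbeault, C. Mouhot and C. Schmeiser (2015). Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.} 367, 3807--3828.

\bibitem{GLRY} S. Grazzi, S. Liu, G. O. Roberts and J. Yang (2026). Sub-Cauchy sampling: escaping the dark side of the moon. arXiv:2601.11066.

\bibitem{HHKR} M. Habeck, M. Hasenpflug, S. Kodgirwar and D. Rudolf (2023). Geodesic slice sampling on the sphere. arXiv:2301.08056.

\bibitem{HM} M. Hairer and J. C. Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains. \emph{Progr. Probab.} 63, 109--117.

\bibitem{HH} P. Hall and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem{Has} M. Hasenpflug (2025). Uniform ergodicity of geodesic slice sampling. arXiv:2510.06748.

\bibitem{HLRR} J. Hofstadler, K. {\L}atuszy\'nski, G. O. Roberts and D. Rudolf (2024). Almost sure convergence rates of adaptive increasingly rare Markov chain Monte Carlo. arXiv:2402.12122.

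\bibitem{HR} J. Hofstadler and D. Rudolf (2026). Error bounds for simultaneous Wasserstein contractive adaptive increasingly rare MCMC. arXiv:2606.30018.

\bibitem{LV} P. Laitinen and M. Vihola (2024). An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

\bibitem{MT} S. P. Meyn and R. L. Tweedie (1994). State-dependent criteria for convergence of Markov chains. \emph{Ann. Appl. Probab.} 4, 149--168.

\bibitem{MFY} F. Milinanni, T. Farghly and J. Yang (2026). Rapid mixing of stereographic MCMC for heavy-tailed sampling. arXiv:2610.18513.

\bibitem{RR} G. O. Roberts and J. S. Rosenthal (1997). Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.} 2, 13--25.

\bibitem{St} E. M. Stein (1957). Note on singular integrals. \emph{Proc. Amer. Math. Soc.} 8, 250--254.

\bibitem{WARY} A. Waagepetersen, S. Agrawal, G. O. Roberts and J. Yang (2026). Beyond optimal scaling: adaptive high-dimensional sub-Cauchy sampling via geometry matching. arXiv:2612.18524.

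\bibitem{YLR} J. Yang, K. {\L}atuszy\'nski and G. O. Roberts (2024). Stereographic Markov chain Monte Carlo. \emph{Ann. Statist.} 52, 2692--2713.

\bibitem{YM} S. Y\"uksel and S. P. Meyn (2013). Random-time, state-dependent stochastic drift for Markov chains and application to stochastic stabilization over erasure channels. \emph{IEEE Trans. Automat. Control} 58, 47--59.

\end{thebibliography}
\end{document}
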